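# Recovery Estimates for $\ell_q$-Minimization without Block Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main recovery theorem of Guo, Liu and Yan for $\ell_q$ minimization, $0<q\le1$. The results are: 1) For $s$-sparse vectors, with $s_1\ge s$ and $8(s_1-s)\le s_2$, we obtain their error estimate under their condition $\delta_{s_1}+K\theta_{s_1,s_2}<1$, with the same constants. The proof thresholds a single correlation vector and uses neither a partition into blocks nor a convex decomposition into sparse vectors. 2) The same argument gives their estimate in terms of $\delta_s$ for every $s\ge2$, and their estimate for non-sparse vectors, with a misprint corrected, under a weaker condition on $\delta_{2s}$. Guarantees for Legendre expansions then follow from a known sampling theorem.

**AMS subject classifications:** 65D05, 42C05, 41A10

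**Key words:** $\ell_q$-minimization, restricted isometry property, stochastic collocation, polynomial chaos expansions.

## 1. Introduction

A common task in uncertainty quantification is to compute a polynomial chaos expansion (PCE) of an expensive model from few evaluations. The linear system for the coefficients is then underdetermined, and one looks for a sparse solution. Guo, Liu and Yan [9] proposed to find it by $\ell_q$ minimization, $0<q\le1$. Their main theorem [9, Theorem 3.1] guarantees stable recovery of sparse vectors under a condition of the form $\delta_{s_1}+K\theta_{s_1,s_2}<1$.

The difficulty in such theorems is to bound $\langle Au,Av\rangle$, where $u$ is the sparse head of the error and $v$ is its tail, which need not be sparse. Following Cai, Wang and Xu [3], the proof in [9] cuts $v$ into blocks. It applies a reverse norm inequality of Hsia and Sheu [10] to each block and telescopes the remainders. That inequality is itself proved by a multivariate extremal argument.

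For $q=1$, Cai and Zhang [4] bounded the cross term without blocks and obtained the sharp condition $\delta_s+\theta_{s,s}<1$. The simplest earlier proof of this condition known to us is that of Xu and Xu [12]. It writes $v$ as a convex combination of sparse vectors, which are constructed by induction on the size of the support; see also [5].

In this paper the tail is not decomposed at all. We look instead at the vector $A^TAu$. Restricted orthogonality bounds the Euclidean norm of its $s_2$ largest entries off the support of $u$. Thresholding at the smallest of these entries and applying the Cauchy–Schwarz inequality then bounds the cross term. The constant $K$ comes from maximizing $\sqrt x-x^{1/q}$. The whole proof of the main theorem consists of Section 3.1 and Appendix A, and it quotes no result from the literature.

The ingredients have precedents. Our cross-term bound is a form of the one in [4], and it can also be deduced from the decomposition in [5, 12]. The thresholding step is the classical duality for the sum of the $k$ largest entries [2, Chapter IV]; compare the $k$-support norm [1]. Large entries of a correlation vector were already controlled by restricted orthogonality in [7]. The use of a head longer than $s$ is from [3], the scalar maximization appears in [10], and the comparison of $\ell_q$ with $\ell_1$ through ordered entries is in the spirit of [8]. Our contribution is the short proof that results from combining them.

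Section 2 fixes the notation. Section 3 proves two lemmas and states the recovery theorems, and Section 4 concludes. The three deterministic theorems are proved in Appendices A–C.

## 2. Problem setup

### 2.1. Polynomial chaos expansion

Let $\Phi_1,\dots,\Phi_N$ be polynomials that are orthonormal for a probability measure $\rho$. Given points $z_1,\dots,z_M$, put $A_{jn}=\Phi_n(z_j)$. The samples $f\in\mathbb R^M$ of $\sum_n c_n\Phi_n$, observed with noise level $\varepsilon\ge0$, satisfy

$$\|Ac-f\|_2\le\varepsilon. \tag{2.1}$$

Except in Section 3.3, $A$ may be any real $M\times N$ matrix.

### 2.2. $\ell_q$ minimization approach

Fix $q\in(0,1]$ and write $p=1/q$. Throughout, $c$ satisfies (2.1) and $\hat c$ is any global solution of

$$\min\|x\|_q\quad\text{subject to}\quad\|Ax-f\|_2\le\varepsilon, \tag{2.2}$$

where $\|x\|_q^q=\sum_i|x_i|^q$. The letters $s,s_1,s_2,a,b$ denote integers between $1$ and $N$. The vector $c_s$ keeps $s$ entries of $c$ of largest modulus and is zero elsewhere. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere.

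**Definition 2.1** ([7]). The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that

$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$$

for all $k$-sparse $u$.

**Definition 2.2** ([7]). The restricted orthogonality constant $\theta_{a,b}$ is the least $\theta\ge0$ such that

$$|\langle Au,Aw\rangle|\le\theta\|u\|_2\|w\|_2$$

for all $a$-sparse $u$ and $b$-sparse $w$ with disjoint supports.

We also need the constant

$$\lambda_q:=\Big(\frac q2\Big)^{\frac q{2-q}}-\Big(\frac q2\Big)^{\frac2{2-q}}=\max_{x\ge0}\big(\sqrt x-x^p\big).$$

The equality holds because the maximum is attained at the only positive critical point, $x=(q/2)^{2q/(2-q)}$. Testing $x=1/4$, and noting that $x\le x^p$ for $x\ge1$, we get

$$\lambda_q\ge\tfrac14,\qquad \max\{\sqrt x,x\}\le x^p+\lambda_q\quad(x\ge0). \tag{2.3}$$

## 3. Main results for the $\ell_q$ recovery

### 3.1. Auxiliary results

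For $v\in\mathbb R^N$, put

$$R_b(v)=\max\Big\{\sqrt{\|v\|_1\|v\|_\infty},\ \frac{\|v\|_1}{\sqrt b}\Big\}.$$

**Lemma 3.1.** *If $u$ is $a$-sparse and $v$ is any vector whose support is disjoint from that of $u$, then*

$$|\langle Au,Av\rangle|\le\theta_{a,b}\|u\|_2\,R_b(v).$$

*Proof.* Let $g$ be $A^TAu$ with its entries on the support of $u$ replaced by zero, so that $\langle Au,Av\rangle=\langle g,v\rangle$. Let $J$ index $b$ entries of $g$ of largest modulus. Since $\|g_J\|_2^2=\langle Au,Ag_J\rangle\le\theta_{a,b}\|u\|_2\|g_J\|_2$, we have

$$\|g_J\|_2\le\theta_{a,b}\|u\|_2. \tag{3.1}$$

Put $t=\min_{i\in J}g_i^2$ and $\mu=\max\{\|v\|_\infty,\|v\|_1/b\}$. The number $g_i^2-t$ is nonnegative on $J$ and nonpositive off $J$, so

$$\sum_i|v_i|g_i^2=t\|v\|_1+\sum_i|v_i|(g_i^2-t)\le tb\mu+\mu\sum_{i\in J}(g_i^2-t)=\mu\|g_J\|_2^2.$$

By Cauchy–Schwarz,

$$\langle g,v\rangle^2\le\|v\|_1\sum_i|v_i|g_i^2\le\|v\|_1\,\mu\,\|g_J\|_2^2=R_b(v)^2\|g_J\|_2^2.$$

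Now apply (3.1). □

The second lemma records the usual consequences of minimality and feasibility (cf. [3, 6]). Let $h=\hat c-c$, and number the coordinates so that $|h_1|\ge\dots\ge|h_N|$. Given $a\ge s$, put

$$u=h_{\{1,\dots,a\}},\qquad v=h-u,\qquad \sigma=\|c-c_s\|_q.$$

**Lemma 3.2.** *With this notation,*

$$\|v\|_q^q+2(a-s)|h_a|^q\le\|u\|_q^q+2\sigma^q, \tag{3.2}$$

$$(1-\delta_a)\|u\|_2\le2\varepsilon\sqrt{1+\delta_a}+\theta_{a,b}R_b(v). \tag{3.3}$$

*Proof.* Let $S$ be the set of $s$ indices kept in $c_s$. Minimality and the triangle inequality for $|\cdot|^q$ give

$$\|c_S\|_q^q+\sigma^q\ge\|c+h\|_q^q\ge\|c_S\|_q^q-\|h_S\|_q^q+\|h_{S^c}\|_q^q-\sigma^q.$$

Thus $\|u\|_q^q+\|v\|_q^q=\|h\|_q^q\le2\|h_S\|_q^q+2\sigma^q$. By the ordering, $\|h_S\|_q^q\le\|u\|_q^q-(a-s)|h_a|^q$, and (3.2) follows.

Both $c$ and $\hat c$ are feasible, so $\|Ah\|_2\le2\varepsilon$. By Lemma 3.1,

$$(1-\delta_a)\|u\|_2^2\le\langle Au,Ah\rangle-\langle Au,Av\rangle\le\Big(2\varepsilon\sqrt{1+\delta_a}+\theta_{a,b}R_b(v)\Big)\|u\|_2.$$

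This gives (3.3), which is trivial if $u=0$. □

### 3.2. Recovery analysis of $\ell_q$ minimization

We begin with the main theorem, which is [9, Theorem 3.1].

**Theorem 3.1.** *Let $c$ be $s$-sparse, let $s_1\ge s$ and $8(s_1-s)\le s_2$, and put*

$$K=\Big(\frac{s_1}{s_2}\Big)^{1/q-1/2}+\lambda_q\sqrt{\frac{s_2}{s_1}}-\frac{2(s_1-s)^{1/q}}{\sqrt{s_1}\,s_2^{1/q-1/2}}.$$

*If $\delta_{s_1}+K\theta_{s_1,s_2}<1$, then*

$$\|\hat c-c\|_2\le\frac{2\sqrt2\sqrt{1+\delta_{s_1}}}{1-\delta_{s_1}-K\theta_{s_1,s_2}}\,\varepsilon.$$

*In particular, $\hat c=c$ when $\varepsilon=0$.*

The next statement is [9, Theorem 3.2] for $s\ge2$.

**Theorem 3.2.** *Let $c$ be $s$-sparse with $s\ge2$, and put*

$$\eta(q)=\Big(\frac23\lambda_q+\Big(\frac94\Big)^{1/q-1/2}\Big)\sqrt{\frac95}.$$

*If $\delta_s<1/(1+\eta(q))$, then*

$$\|\hat c-c\|_2\le\frac{2\sqrt{2\big(1+1/(1+\eta(q))\big)}}{1-(1+\eta(q))\delta_s}\,\varepsilon. \tag{3.4}$$

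**Remark 3.1.** The restriction $s\ge2$ is not stated in [9], where the proof treats multiples of $9$, but it is necessary. For $A=(1,\ 1+t)$ with small $t>0$, the constant $\delta_1=2t+t^2$ is small. Yet $c=(1,0)^T$ is not recovered, because $(0,1/(1+t))^T$ gives the same data and has smaller quasi-norm.

For vectors that are not sparse we have the following estimate.

**Theorem 3.3.** *Let $c\in\mathbb R^N$ be arbitrary. If $\delta_{2s}<1/(1+2^{1/q-1})$, then*

$$\|\hat c-c\|_2\le\frac{2^{2/q-1}s^{1/2-1/q}\|c-c_s\|_q+(2+2^{1/q})\sqrt{1+\delta_{2s}}\;\varepsilon}{1-(1+2^{1/q-1})\delta_{2s}}. \tag{3.5}$$

**Remark 3.2.** Theorem 3.3 implies the estimate proved in [9, Appendix C]. There the hypothesis and the denominator contain the larger number $2^{1/q-1/2}$ in place of $2^{1/q-1}$, and the first term has the extra factor $1+(\sqrt2-1)\delta_{2s}$.

In the printed statement of [9, Theorem 3.3], the factor $s^{1/2-1/q}$ occurs twice. This is a misprint, as the following example shows. Take $q=1$, $\varepsilon=0$, $N=10s$ and $A=I-N^{-1}\mathbf 1\mathbf 1^T$, so that $\delta_{2s}=1/5$. If $c$ consists of $6s$ ones and $4s$ zeros, then $\hat c=c-\mathbf 1$. The error is $\sqrt{10s}$, whereas $s^{-1}\|c-c_s\|_1=5$.

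The three theorems are proved in Appendices A, B and C.

### 3.3. Recovery analysis of PCE coefficients

As in [9], the passage to random samples uses the following published result. It plays no part in Theorems 3.1–3.3.

**Theorem 3.4** (see [11]). *There are universal constants $C,\gamma>0$ with the following property. Let $\Phi_1,\dots,\Phi_N$ be orthonormal for $\rho$ with $\|\Phi_n\|_\infty\le B$, and let $z_1,\dots,z_M$ be drawn independently from $\rho$. If $k\ge2$, $0<\delta<1$ and*

$$M\ge C\delta^{-2}B^2k\log^3(k)\log N,$$

*then $A/\sqrt M$ satisfies $\delta_k\le\delta$ with probability at least $1-N^{-\gamma\log^3k}$.*

**Theorem 3.5.** *Let $\Phi_1,\dots,\Phi_N$ be the orthonormal Legendre polynomials of total degree at most $P$ on $[-1,1]^d$, and let the points $z_j$ be independent and uniformly distributed. Suppose that*

$$M\ge C\delta^{-2}3^Pk\log^3(k)\log N.$$

*Then the following hold with probability at least $1-N^{-\gamma\log^3k}$. In both estimates, $\varepsilon$ is replaced by $\varepsilon/\sqrt M$ and the isometry constants are those of $A/\sqrt M$, which are at most $\delta$.*

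- *If $k=s\ge2$ and $0<\delta<1/(1+\eta(q))$, then (3.4) holds for every $s$-sparse $c$.*
- *If $k=2s$ and $0<\delta<1/(1+2^{1/q-1})$, then (3.5) holds for every $c$.*

*Proof.* The Legendre polynomial with multi-index $(n_1,\dots,n_d)$ has squared supremum norm $\prod_i(2n_i+1)\le\prod_i3^{n_i}\le3^P$. Apply Theorem 3.4 with $B^2=3^P$. Then apply Theorem 3.2 or Theorem 3.3 to $A/\sqrt M$, $f/\sqrt M$ and $\varepsilon/\sqrt M$. □

These are the counterparts of [9, Theorems 3.5 and 3.6]. The second of those is printed with $\|c-c_s\|_2$, although its proof supplies $\|c-c_s\|_q$. We claim only the version with $\|c-c_s\|_q$.

## 4. Conclusions

The main theorem of [9] follows, with its original hypotheses and constants, from one thresholding of $A^TAu$ and one scalar maximization. The thresholding replaces both the blockwise norm inequality used in [9] and the inductive decomposition used in [5, 12]. The same lemma handles sparse and non-sparse vectors. Like the estimates in [9], ours do not show that $q<1$ is better than $q=1$.

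## Appendix A: Proof of Theorem 3.1

*Proof.* Use Lemma 3.2 with $a=s_1$, $b=s_2$ and $\sigma=0$, and put $r=a-s$. Then

$$K=(a/b)^{p-1/2}+\kappa\sqrt{b/a},\qquad\text{where}\quad\kappa=\lambda_q-2(r/b)^p.$$

Here $\kappa\ge0$, because $r/b\le1/8$ and $\lambda_q\ge1/4$. It suffices to prove

$$\|v\|_2\le\|u\|_2\qquad\text{and}\qquad R_b(v)\le K\|u\|_2. \tag{A.1}$$

Indeed, the first inequality gives $\|h\|_2\le\sqrt2\|u\|_2$. The second turns (3.3) into $(1-\delta_a-K\theta_{a,b})\|u\|_2\le2\varepsilon\sqrt{1+\delta_a}$.

If $h_a=0$, then $v=0$ and (A.1) is clear. Otherwise, since (3.2) and (A.1) are homogeneous in $h$, we may assume $|h_a|=1$. The entries of $v$ then have modulus at most $1$, and the $a$ nonzero entries of $u$ have modulus at least $1$. Hence (3.2) gives

$$\|v\|_2^2+2r\le\|v\|_1+2r\le\|u\|_q^q\le\|u\|_1\le\|u\|_2^2. \tag{A.2}$$

This proves the first part of (A.1).

Put $x=\|v\|_1/b$. By the superadditivity of $t\mapsto t^p$, by (A.2), and by Hölder's inequality,

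$$(bx)^p+2r^p\le(bx+2r)^p\le\|u\|_q\le a^{p-1/2}\|u\|_2.$$

Using (2.3), then this bound, and finally $\sqrt a\le\|u\|_2$, we obtain

$$R_b(v)\le\sqrt b\,\max\{\sqrt x,x\}\le\sqrt b\,(x^p+\lambda_q)\le(a/b)^{p-1/2}\|u\|_2+\kappa\sqrt b\le K\|u\|_2.$$

This is the second part of (A.1). □

## Appendix B: Proof of Theorem 3.2

*Proof.* Take $a=b=s$ in Appendix A. When $|h_s|=1$, inequality (A.2) gives both $\|v\|_1\|v\|_\infty\le\|u\|_2^2$ and $\|v\|_1\le\|u\|_1\le\sqrt s\|u\|_2$. Thus (A.1) holds with $1$ in place of $K$, and

$$(1-\delta_s-\theta_{s,s})\|h\|_2\le2\sqrt2\sqrt{1+\delta_s}\;\varepsilon \tag{B.1}$$

whenever $\delta_s+\theta_{s,s}<1$. This is the condition of [4]. It remains to show that $\theta_{s,s}\le\eta(q)\delta_s$.

Let $g$ be as in the proof of Lemma 3.1, for an arbitrary $a$-sparse vector. If $b\le s$, the sum of the $s$ largest numbers $g_i^2$ is at most $s/b$ times the sum of the $b$ largest. So (3.1) and Cauchy–Schwarz give

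$$\theta_{a,s}\le\sqrt{s/b}\;\theta_{a,b},$$

which is the square root lifting inequality used in [3, 9].

Next, let $w,w'$ be disjointly supported unit vectors that are $k$-sparse and $l$-sparse, respectively. Then

$$4|\langle Aw,Aw'\rangle|=\big|\,\|A(w+w')\|_2^2-\|A(w-w')\|_2^2\,\big|\le4\delta_{k+l}.$$

Hence, as in [7],

$$\theta_{k,l}\le\delta_{k+l}. \tag{B.2}$$

Take $k=\lfloor s/2\rfloor\ge1$ and $l=\lceil s/2\rceil$. Since $\theta$ is symmetric in its indices, we can lift each index in turn:

$$\theta_{s,s}\le\frac{s}{\sqrt{kl}}\,\theta_{k,l}\le\frac3{\sqrt2}\,\delta_s.$$

The last step holds because $s/\sqrt{kl}$ equals $2$ for even $s$ and $2s/\sqrt{s^2-1}$ for odd $s\ge3$.

Finally, $\lambda_q\ge1/4$ gives $\eta(q)\ge(\frac16+\frac32)\sqrt{9/5}=\sqrt5>3/\sqrt2$. So $\delta_s+\theta_{s,s}\le(1+\eta(q))\delta_s<1$, and (3.4) follows from (B.1). □

## Appendix C: Proof of Theorem 3.3

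*Proof.* Use Lemma 3.2 with $a=b=s$, and define $\omega\ge0$ by $s\omega^q=\|u\|_q^q+2\sigma^q$. The ordering of $h$ gives $\|v\|_\infty\le\omega$. By (3.2), $\|v\|_1\le\omega^{1-q}\|v\|_q^q\le s\omega$. Therefore, by the convexity of $t\mapsto t^p$ and Hölder's inequality,

$$\|v\|_2\le R_s(v)\le\sqrt s\,\omega\le2^{p-1}s^{1/2-p}\big(\|u\|_q+2^p\sigma\big)\le L\|u\|_2+E,$$

where $L=2^{p-1}$ and $E=2^{2p-1}s^{1/2-p}\sigma$.

Write $\delta=\delta_{2s}$ and $D=1-(1+L)\delta>0$. We have $\delta_s\le\delta$, and $\theta_{s,s}\le\delta$ by (B.2). So (3.3) yields $D\|u\|_2\le2\varepsilon\sqrt{1+\delta}+\delta E$. Consequently,

$$\|h\|_2\le(1+L)\|u\|_2+E\le\frac{2(1+L)\sqrt{1+\delta}\;\varepsilon+E}{D},$$

which is (3.5). □
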